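\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of a corrected error estimate\\ for non-convex cosparse optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Zhang \cite{LZ} stated an error estimate for cosparse recovery by $\ell_p$ $(0<p<1)$ minimization, in terms of the noise level and the $\ell_1$ tail of the analysis coefficients. That theorem cannot be proved as printed: we give a counterexample for every $p$. We prove it with the $\ell_p$ tail instead, under the same hypotheses, with the same noise constant, and with the same tail constant up to an explicit factor. This factor is less than one once an arithmetic slip in \cite{LZ} is repaired. The proof splits the error at a single threshold and needs neither sorting nor a block decomposition. The printed estimate follows unchanged for exactly cosparse signals. For general signals it follows with a dimensional factor, whose order is optimal.
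\end{abstract}

\noindent\textbf{AMS classification:} 90C26, 94A12

\section{Introduction}

\subsection{Sparse synthesis model}

Compressed sensing seeks a signal $x\in\R^d$ from data $y\in\R^m$ with $\|Ax-y\|_2\le\sigma$, where $A\in\R^{m\times d}$ is known. A vector is $s$-sparse if it has at most $s$ nonzero entries. When $A$ nearly preserves the length of sparse vectors, the error of $\ell_1$ minimization is controlled by $\sigma$ and the $\ell_1$ distance from $x$ to the $s$-sparse vectors \cite{CRT}. Chartrand \cite{Ch} showed that minimizing $\|x\|_p^p=\sum_i|x_i|^p$ with $0<p<1$ gives exact recovery under weaker conditions. Saab and Y{\i}lmaz \cite[Theorem 2.1]{SY} proved the corresponding stable estimate, in which the distance is measured in $\ell_p$.

\subsection{Cosparse analysis model}

In the cosparse model of Nam et al.\ \cite{NDEG}, the nearly sparse vector is $\Omega x$, for a given operator $\Omega\in\R^{n\times d}$. As in \cite{LZ}, we assume throughout that $\Omega^T\Omega=I$. For an index set $S$, we write $\Omega_Sx$ for $\Omega x$ with the entries outside $S$ set to zero.

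\begin{definition}[\cite{CENR}]
The $\Omega$-RIP constant $\delta_k$ of $A$ is the least $\delta\ge0$ such that
\[
\bigl|\,\|A\Omega^Tz\|_2^2-\|\Omega^Tz\|_2^2\,\bigr|\le\delta\|\Omega^Tz\|_2^2
\qquad\text{for all $k$-sparse }z\in\R^n .
\]
\end{definition}

The transpose is omitted in \cite[Definition 1.5]{LZ}, but the dimensions require it and the proofs there use it. Under bounds on these constants, Cand\`es et al.\ \cite{CENR} and Li and Lin \cite{LL} showed that minimizing $\|\Omega x\|_1$ gives an error of at most $C_0\sigma+C_1\|\Omega_{S^c}x\|_1/\sqrt s$, where $|S|=s$.

\subsection{Non-convex methods for the cosparse model}

Let $0<p<1$, let $\|Ax-y\|_2\le\sigma$, and let $\hat x$ be a solution of
\begin{equation}\label{P}
\min_{z\in\R^d}\ \|\Omega z\|_p^p\qquad\text{s.t.}\quad\|Az-y\|_2\le\sigma .
\end{equation}
Aldroubi, Chen and Powell \cite{ACP} proved that \eqref{P} is stable under a condition on $\delta_{7s}$. Li and Lin \cite[Theorem 4.4]{LL} did so for $\delta_{2s}<1/2$ and small $p$.

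To state the claim of Liu and Zhang, fix integers $M>s\ge1$ and a number $\gamma>0$, and put
\[
\kappa=\frac sM,\quad \beta=\kappa^{\frac1p-\frac12},\quad \alpha=1-4\gamma^2-2\beta^2,\quad
a=\sqrt{1-\delta_{s+M}},\quad b=\sqrt{1+\delta_M}.
\]
Their hypothesis is
\begin{equation}\label{H}
\alpha>0,\qquad \delta_{s+M}<1-\frac{(\beta+\gamma)^2}{\alpha}(1+\delta_M),
\end{equation}
and their constants are
\[
K_1=a\sqrt\alpha-(\beta+\gamma)b,\qquad K_2=\gamma(2a+b).
\]
Note that \eqref{H} gives $K_1>0$. Theorem 3.8 of \cite{LZ} takes $\gamma=s^{1/8}M^{-1/2}$ and a particular set $S$ of size $s$, and asserts that \eqref{H} implies
\begin{equation}\label{claim}
\|x-\hat x\|_2\le\frac{2\sigma}{K_1}+\frac{K_2\eta}{K_1},
\qquad \eta=\frac{2\|\Omega_{S^c}x\|_1}{\sqrt s}.
\end{equation}
\emph{This assertion is false.} It fails for every choice of $S$, and for any constants that depend only on $p,s,M,\delta_M,\delta_{s+M}$ (Proposition \ref{counter}). So the statement has to change, and we replace $\eta$ by its $\ell_p$ counterpart
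\[
\eta_p=\frac{2\|\Omega_{S^c}x\|_p}{s^{1/p-1/2}} .
\]

We first prove the corrected estimate under exactly the hypothesis \eqref{H}, for every $\gamma$ and every $S$. Second, we deduce \eqref{claim} itself when $\Omega x$ is $s$-sparse, and \eqref{claim} with an unavoidable factor of order $n^{1/p-1}$ in general. Finally, we show that the numerical constants announced in \cite{LZ} are valid for the $\ell_p$ tail, and can be lowered.

The arguments in \cite{SY,CENR,LL,LZ} sort the coefficients of the error, cut them into blocks, and compare each block with the previous one. For frames they must also pass between a truncated coefficient vector and its image under $\Omega^T$. Here the coefficients are cut into two parts, and one triangle inequality relates them.

The tools for this are known. Lemma \ref{lift} is inequality (2.1) of Huang et al.\ \cite{HWZW}. Lemma \ref{flat} is a weak form of the polytope lemma of Cai and Zhang \cite{CZ} and Xu and Xu \cite{XX}, and splitting at a threshold also comes from \cite{CZ}. Polytope decompositions were applied to frames with $p=1$ in \cite{Ba,ZL15,HWZW}, and to $p<1$ with $\Omega=I$ in \cite{ZL19}, together with quadratic identities that we do not need. An $\ell_p$ estimate with other constants would also follow from Lemma \ref{lift} and \cite[Theorem 2.1]{SY}. What we add is the short direct route to $K_1$ and $K_2$, and the determination of how much of \eqref{claim} is true. None of our proofs relies on a cited result.

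\subsection{Organization of the paper}

Section 2 proves the two tools. Section 3 contains the threshold lemma and the main theorem. Section 4 gives the counterexample and the numerical constants, and Section 5 concludes.

\section{Preliminaries}

The first lemma turns the $\Omega$-RIP into an ordinary restricted isometry property of the matrix
\[
B=\begin{pmatrix}A\Omega^T\\ I-\Omega\Omega^T\end{pmatrix}.
\]

\begin{lemma}\label{lift}
For every $h\in\R^d$ we have $\|B\Omega h\|_2=\|Ah\|_2$. For every $k$-sparse $z\in\R^n$ we have $\bigl|\|Bz\|_2^2-\|z\|_2^2\bigr|\le\delta_k\|z\|_2^2$.
\end{lemma}

\begin{proof}
Since $\Omega^T\Omega=I$, we have $B\Omega h=(Ah,0)$ and $\|z-\Omega\Omega^Tz\|_2^2=\|z\|_2^2-\|\Omega^Tz\|_2^2$. Hence $\|Bz\|_2^2-\|z\|_2^2=\|A\Omega^Tz\|_2^2-\|\Omega^Tz\|_2^2$, whose modulus is at most $\delta_k\|\Omega^Tz\|_2^2\le\delta_k\|z\|_2^2$.
\end{proof}

The second lemma extends the upper bound to vectors with small entries.

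\begin{lemma}\label{flat}
If $\|v\|_\infty\le t$ and $\|v\|_1\le Mt$, then $\|Bv\|_2^2\le b^2\,t\|v\|_1$.
\end{lemma}

\begin{proof}
On the polytope $\{z:\|z\|_\infty\le t,\ \|z\|_1\le\|v\|_1\}$, the convex function $\|Bz\|_2$ is largest at some vertex $z$. At most one entry of a vertex satisfies $0<|z_i|<t$, because mass could be moved in either direction between two such entries. So $z$ is $M$-sparse, as otherwise $\|z\|_1>Mt$. By Lemma \ref{lift}, $\|Bv\|_2^2\le\|Bz\|_2^2\le b^2\|z\|_2^2\le b^2\,t\|v\|_1$.
\end{proof}

\section{Related lemma and the error estimate}

From now on $S$ is any set of $s$ indices, and $r=\frac1p-1$. The next lemma holds for every vector and does not involve \eqref{P}.

\begin{lemma}\label{key}
Let $\delta_{s+M}<1$, $h\in\R^d$ and $R=M^{\frac12-\frac1p}\|\Omega_{S^c}h\|_p$. Then
\begin{equation}\label{keyineq}
\|h\|_2^2\le R^2+\Bigl(\frac{\|Ah\|_2+bR}{a}\Bigr)^2 .
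\end{equation}
\end{lemma}

\begin{proof}
Put $t=R/\sqrt M$, so that $\|\Omega_{S^c}h\|_p^p=Mt^p$. Write $\Omega h=v+w$, where $v$ keeps the entries outside $S$ of modulus at most $t$, and $w$ keeps all the others. At most $M$ entries outside $S$ have modulus above $t$, so $w$ is $(s+M)$-sparse. Also $\|v\|_1\le t^{1-p}\|v\|_p^p\le Mt$, so $\|v\|_2^2\le t\|v\|_1\le R^2$. Lemmas \ref{lift} and \ref{flat} give
\[
a\|w\|_2\le\|Bw\|_2\le\|B\Omega h\|_2+\|Bv\|_2\le\|Ah\|_2+bR .
\]
Since $\|h\|_2^2=\|\Omega h\|_2^2=\|v\|_2^2+\|w\|_2^2$, this proves \eqref{keyineq}.
\end{proof}

\begin{theorem}\label{main}
Let $0<p<1$, let $\gamma>0$ be any number for which \eqref{H} holds, and put
\[
\lambda=\Bigl(\frac{\beta}{\beta+\gamma}\Bigr)^{1/r},\qquad
c=\frac\beta\gamma\Bigl(\frac{2}{1-\lambda}\Bigr)^{r}.
\]
If $\|Ax-y\|_2\le\sigma$, then every solution $\hat x$ of \eqref{P} satisfies
\begin{equation}\label{bound}
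\|x-\hat x\|_2\le\frac{2\sigma}{K_1}+\frac{K_2\,c\,\eta_p}{K_1}.
\end{equation}
\end{theorem}

\begin{proof}
Let $h=\hat x-x$, $H=\|h\|_2$ and $e=c\eta_p$, and take $R$ from Lemma \ref{key}. Feasibility gives $\|Ah\|_2\le2\sigma$. As usual, minimality and the triangle inequality for $\|\cdot\|_p^p$ give
\[
0\ge\|\Omega x+\Omega h\|_p^p-\|\Omega x\|_p^p
\ge\|\Omega_{S^c}h\|_p^p-\|\Omega_Sh\|_p^p-2\|\Omega_{S^c}x\|_p^p .
\]
By H\"older's inequality $\|\Omega_Sh\|_p\le s^{1/p-1/2}H$, and therefore
\begin{equation}\label{cone}
R\le\beta\bigl(H^p+2^{1-p}\eta_p^p\bigr)^{1/p}.
\end{equation}

It remains to substitute \eqref{cone} into \eqref{keyineq}. Convexity gives $(X+Y)^{1/p}\le\lambda^{-r}X^{1/p}+(1-\lambda)^{-r}Y^{1/p}$ for $X,Y\ge0$. By the choice of $\lambda$ and $c$, this turns \eqref{cone} into
\begin{equation}\label{linear}
R\le\beta H+\gamma H+\gamma e .
\end{equation}
Cauchy--Schwarz with weights $\frac12,\frac14,\frac14$ now yields
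\[
R^2\le2\beta^2H^2+4\gamma^2H^2+4\gamma^2e^2=(1-\alpha)H^2+(2\gamma e)^2 .
\]
Use this for the first term on the right of \eqref{keyineq} and take square roots:
\[
\sqrt\alpha\,H\le2\gamma e+\frac{2\sigma+bR}{a}.
\]
Multiplying by $a$ and applying \eqref{linear} gives $K_1H\le2\sigma+K_2e$.
\end{proof}

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{main}, the following hold.
\begin{enumerate}
\item[(i)] If $\Omega x$ is $s$-sparse, then $\|x-\hat x\|_2\le2\sigma/K_1$. In particular \eqref{claim} holds.
\item[(ii)] For every $x$, \eqref{claim} holds with $K_2$ replaced by $c\,(n/s)^{r}K_2$.
\item[(iii)] If $\gamma=\sqrt\kappa$, then $c<1$. So \eqref{claim} holds with $\eta$ replaced by $\eta_p$ and no other change.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply the theorem with a set $S$ containing the support of $\Omega x$. For (ii), H\"older's inequality gives $\eta_p\le(n/s)^r\eta$. In (iii) we have $\beta/\gamma=\kappa^r$, so $\lambda<\kappa$, while $\alpha>0$ forces $\kappa<\frac14$. Thus $c=(2\kappa/(1-\lambda))^r<(2/3)^r$.
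\end{proof}

\begin{remark}
Both differences between \eqref{claim} and \eqref{bound} can be traced to the proof of \cite[Lemma 3.3]{LZ}. That proof applies the $\ell_1$ cone inequality to a minimizer of the $\ell_p$ problem, which is how $\eta$ arises. It also takes $\sqrt s$ out of a square as $s^{1/4}$ instead of $s$. Repairing this slip changes $\gamma=s^{1/8}M^{-1/2}$ into the value $\gamma=\sqrt\kappa$ of part (iii). Theorem \ref{main} covers both values.
\end{remark}

\section{Numerical examples}

We first show that the change of statement is necessary. Condition \eqref{H} can hold only if $\alpha>(\beta+\gamma)^2$, and in that case it holds whenever $\delta_M$ and $\delta_{s+M}$ are small enough. Taking $L$ large below therefore refutes \eqref{claim} for all $p,s,M$ for which the claim is not vacuous. As in the examples of \cite{DG,CZ}, the matrix has a one-dimensional kernel.

\begin{proposition}\label{counter}
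Fix $0<p<1$, $M>s\ge1$ and an integer $L>s+M$. For every large $N$ there is an instance of \eqref{P} with $n=d=L+2N$, $\Omega=I$, $\sigma=0$ and $y=Ax$ such that
\begin{enumerate}
\item[(i)] $\delta_k=k/L$ for all $k<L$;
\item[(ii)] $x$ is the unique sparsest feasible vector, and \eqref{P} has a unique solution $\hat x$;
\item[(iii)] $\|x-\hat x\|_2=\sqrt L$, $\ \|x\|_p^p=2L$ and $\|x\|_1=(2L)^{1/p}N^{-r}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\varepsilon=(2L/N)^{1/p}$ and $\mu=N^{-1/p}$. For large $N$ we have $N(\varepsilon^2+\mu^2)<1$, and we put $\xi=\sqrt{1-N(\varepsilon^2+\mu^2)}$. Define
\[
\hat x=(\underbrace{1,\dots,1}_{L-1},\xi,\underbrace{\mu,\dots,\mu}_{N},\underbrace{0,\dots,0}_{N}),
\qquad
x=(\underbrace{0,\dots,0}_{L+N},\underbrace{\varepsilon,\dots,\varepsilon}_{N}).
\]
These vectors satisfy (iii). Let $h=\hat x-x$, and let the rows of $A$ be an orthonormal basis of $h^\perp$. Then $\|Az\|_2^2=\|z\|_2^2-\langle z,h\rangle^2/L$. The entries of $h$ have modulus at most $1$, and $L-1$ of them equal $1$. So for $k<L$ the maximum of $\langle z,h\rangle^2$ over $k$-sparse unit vectors is $k$, which proves (i).

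The feasible vectors are $z_\theta=(1-\theta)x+\theta\hat x$ with $\theta\in\R$. For $\theta\ne0$ they have at least $L+N$ nonzero entries, while $x$ has $N$. Moreover $\|\hat x\|_p^p\le L+1<2L=\|x\|_p^p$ and $|1-\theta|^p+|\theta|^p\ge1$. Hence
\[
\|z_\theta\|_p^p=|1-\theta|^p\|x\|_p^p+|\theta|^p\|\hat x\|_p^p>\|\hat x\|_p^p
\qquad(\theta\ne1),
\]
which proves (ii).
\end{proof}

As $N\to\infty$, the error and the constants $\delta_M,\delta_{s+M}$ stay fixed, while $\eta\le2\|x\|_1/\sqrt s=O(n^{-r})$ for every $S$. So \eqref{claim} fails, and the power of $n$ in Corollary \ref{cor}(ii) cannot be lowered.

For a concrete case take $p=\frac12$, $M=6s$ and $L=15s$, so that $\delta_{6s}=0.4$ and $\delta_{7s}=7/15$. For $s=100$ and $\delta_{7s}\le\frac12$, the bound announced in \cite[(42)]{LZ} is
\begin{equation}\label{announced}
\|x-\hat x\|_2\le3.8273\,\sigma+0.8840\,\frac{\|\Omega_{S^c}x\|_1}{\sqrt s}.
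\end{equation}
With $N=10^6$ we have $\|x\|_1=9$. The right side is then below $0.8$, while the left side is $\sqrt{1500}>38$.

The same family shows that the factor $c$ in \eqref{bound} cannot be dropped when $\gamma=s^{1/8}M^{-1/2}$. The error is $\sqrt{15s}$ and $\eta_p\le1800\sqrt s$. But as $s\to\infty$, $K_2$ tends to zero and $K_1$ tends to a positive limit.

With the $\ell_p$ tail, however, the two numbers in \eqref{announced} can be improved for every $s$. To see this we track the share of the tail carried by its largest entries, as in \cite[Lemma 4.1]{LL}.

\begin{proposition}
If $p=\frac12$, $\delta_{7s}\le\frac12$ and $\|Ax-y\|_2\le\sigma$, then every solution of \eqref{P} satisfies
\[
\|x-\hat x\|_2\le3.24\,\sigma+0.58\,\frac{\|\Omega_{S^c}x\|_{1/2}}{s^{3/2}} .
\]
\end{proposition}

\begin{proof}
Let $M=6s$, and keep the notation $h,H,R,t$ of Section 3. We claim that \eqref{keyineq} holds with $R/3$ in place of $R$. If $t=0$ or $n\le s+M$, this follows by taking $v=0$ in its proof. Otherwise let $w$ keep the entries of $\Omega h$ in $S$ and the $M$ largest in modulus outside $S$, and let $v=\Omega h-w$. Write the smallest of these $M$ moduli as $q^2t$, where $0\le q\le1$. Then
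\[
\|v\|_\infty\le q^2t,\qquad \sum_i|v_i|^{1/2}\le(1-q)M\sqrt t,\qquad \|v\|_1\le q(1-q)Mt .
\]
So Lemma \ref{flat} applies with $t'=q\max\{q,1-q\}\,t$, and
\[
t'\|v\|_1\le\max\{q^3(1-q),\,q^2(1-q)^2\}R^2\le\tfrac{27}{256}R^2\le(R/3)^2 .
\]
The claim now follows as in Lemma \ref{key}.

Inequality \eqref{cone}, which did not use \eqref{H}, gives $R\le6^{-3/2}(2H+4\eta_p)$. We also have $1/a\le\sqrt2$, $b/a\le\sqrt3$ and $(1+\sqrt3)6^{-3/2}/3<\frac1{16}$. Therefore
\[
H\le2\sqrt2\,\sigma+(1+\sqrt3)\frac R3\le2\sqrt2\,\sigma+\frac H8+\frac{\eta_p}4 .
\]
Thus $H\le\frac{16\sqrt2}{7}\sigma+\frac27\eta_p$, which implies the stated bound.
\end{proof}

\section{Conclusion}

Under the hypothesis of Liu and Zhang, stability of non-convex cosparse recovery follows from one threshold split and the usual cone inequality. The noise constant is theirs, and the tail is measured in the quasi-norm being minimized. Their estimate with the $\ell_1$ tail holds when $\Omega x$ is $s$-sparse. For general signals it is false, and a factor of order $n^{1/p-1}$ is both necessary and sufficient to restore it.

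\end{document}
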